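# Finite and Unique Completability of Nested Low-Rank Matrices with One Burst of Missing Entries per Row

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a generic matrix whose columns come from a chain of nested subspaces, assuming that the missing entries of each row occupy consecutive columns. The number of subspaces, their dimensions, and the positions and lengths of these bursts are arbitrary. We show that such a pattern is finitely completable if and only if its missing entries admit a labeling of Littlewood–Richardson type, and if and only if an explicit linear program is feasible. This gives a deterministic polynomial-time test. We then give a necessary and sufficient condition for unique completability of these patterns. It is the same over the real and the complex numbers, and it can be tested in randomized polynomial time. When the number of samples equals the number of degrees of freedom, it says that a labeling exists and is unique up to rearranging labels within columns.

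## Introduction

Low-rank matrix completion is best understood when the entries are sampled at random (Candès and Recht 2009). Data recorded over time often depart from this setting in two ways. New factors appear, so that successive blocks of columns lie in growing subspaces. Also, entries are lost in bursts, as when a sensor is offline for a period. Ashraphijuo and Wang (2018) formulated the nested model and asked which sampling patterns leave finitely many completions, and which leave only one. Their condition requires as many constraints from distinct columns as the dimension of the flag manifold. As stated, it is not necessary. For a $4\times4$ matrix of rank two whose first two columns have rank one, that dimension is five, so even full observation fails the condition.

Exact combinatorial answers are rare even for a single subspace. They are known for rank one (Singer and Cucuringu 2010), for finite completability in rank two (Bernstein 2017), for finite completability in rank $r$ with $r+1$ samples per column (Pimentel-Alarcón, Boston, and Nowak 2016), and for finite completability at nearly full rank (Tsakiris 2020; Brakensiek et al. 2024). For general patterns there is a randomized Jacobian test for finiteness, but the corresponding stress test for uniqueness is only sufficient (Király, Theran, and Tomioka 2015). In this paper, we answer both questions for generic nested matrices of arbitrary ranks, provided that each row has at most one burst of missing entries. We know of no published characterization of these patterns even for a single subspace.

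Our tools come from Schubert calculus, where coordinate spaces of matrices were studied by Liu (2010) and Pawlowski (2014). The passage from fractional to integral labelings contains the saturation theorem of Knutson and Tao (1999), whose use in linear programming is due to De Loera and McAllister (2006), among others. The closest extensions that we know are the flagged saturation theorems of Kushwaha, Raghavan, and Viswanath (2022) and Kundu et al. (2023). Our proof adapts the induction of Schofield (1992), as developed by Crawley-Boevey (1996), Derksen and Weyman (2000) and Belkale (2006), to flags that are not in general position. The link between a unique solution and a rigid Jacobian divisor is inspired by work on Fulton's conjecture (Belkale 2007; Belkale, Kumar, and Ressayre 2012). Here we need it for overdetermined systems and over the reals.

## Problem Statement

Fix $k\ge1$, integers $0=n_0<n_1<\dots<n_k=n$, and ranks $0=r_0\le r_1\le\dots\le r_k\le m$ with $r_i-r_{i-1}\le n_i-n_{i-1}$ and $r_k<n$. Write $U_i$ for the first $n_i$ columns of an $m\times n$ matrix $U$. Let $\mathcal M$ be the variety of complex matrices with $\operatorname{rank}U_i\le r_i$ for all $i$. It is irreducible, since it is parametrized by products of two matrices, the second having a staircase of zeros.

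Among columns $n_{i-1}+1,\dots,n_i$, call the first $r_i-r_{i-1}$ *pivots* and the others *dependent*. Let $j_1<\dots<j_c$ be the dependent columns, and put
$$\lambda_l=m-j_l+l,\qquad l=1,\dots,c.$$
Thus $\lambda_1\ge\dots\ge\lambda_c\ge0$, and $\lambda_l$ is the number of equations imposed on column $j_l$.

Let $T\subseteq\mathbb C^n$ be spanned by the unit vectors of the pivots, and $T_l$ by those of the pivots before $j_l$. Take an injective map $V:T\to\mathbb C^m$ and vectors $b_l\in e_{j_l}+T_l$. There is exactly one matrix $U=U(V,b)$ with $U|_T=V$ and $Ub_l=0$ for all $l$. These matrices form a dense open subset $\mathcal M^\circ$ of $\mathcal M$, so $\dim\mathcal M=mn-\sum_l\lambda_l$. We write $S_l=V(T_l)$, a subspace of codimension $\lambda_l$.

"With probability one" refers to Lebesgue measure on the real pairs $(V,b)$. "General" means outside a proper subvariety, and "dense" refers to the Zariski topology.

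Let $\Omega$ be the sampling pattern and $E\ne\emptyset$ the set of missing positions. Let $\mathbb C^E$ be the space of matrices supported on $E$. A *completion* of $U$ is a matrix with the prescribed ranks that agrees with $U$ outside $E$. We call $\Omega$ *finitely* (*uniquely*) *completable* if, with probability one, $U$ has finitely many real completions (exactly one).

**Assumption 1:** In each row, the missing positions form a possibly empty set of consecutive columns.

**Problem (i):** Under Assumption 1, characterize the finitely completable patterns.

**Problem (ii):** Under Assumption 1, characterize the uniquely completable patterns.

## Deterministic Conditions for Finite Completability

We first reduce Problem (i) to the rank of a constraint matrix, and encode the bursts by two chains of subspaces. We then read labelings from the leading monomials of the minors of this matrix. Finally, a min–max formula shows that fractional labelings suffice.

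### Geometry

**Definition 1.** Let $Z$ be a $c\times n$ matrix of variables, except that $Z_{lj}=0$ for $j>j_l$. Let $A$ be a $\lambda_1\times m$ matrix of variables. The *constraint matrix* $J(Z,A)$ has a row for each $(l,p)$ with $1\le p\le\lambda_l$, a column for each $(a,j)\in E$, and entries $Z_{lj}A_{pa}$.

**Lemma 1.** The pattern is finitely completable if and only if $J$ has independent columns for general $(Z,A)$. In that case, given a proper subvariety $\mathcal M'\subset\mathcal M$, a general $U$ agrees outside $E$ with no matrix of $\mathcal M'$.

*Proof.* Differentiating $Ub_l=0$ and comparing dimensions shows that the tangent space at $U\in\mathcal M^\circ$ is $\{X:Xb_l\in S_l\text{ for all }l\}$. Hence the differential of the sampling map has kernel
$$\{X\in\mathbb C^E: Xb_l\in S_l\text{ for all }l\}.\tag{1}$$
For general $Z$ there is a unique $b$ such that, for each $l$, the first $l$ rows of $Z$ span the same space as $b_1,\dots,b_l$. For general $A$, the kernels $S_l$ of its first $\lambda_l$ rows form a general flag. With these choices, $\ker J$ is (1).

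If (1) is generically nonzero, the constant rank theorem gives a curve of real completions through almost every $U$. Otherwise the sampling map has finite general fibers, and the image of $\mathcal M'$ has smaller dimension than the image of $\mathcal M$. ∎

**Definition 2.** A *system* consists of a finite-dimensional complex space $H$, two chains of subspaces
$$P_1\subseteq\dots\subseteq P_n,\qquad Q_1\supseteq\dots\supseteq Q_n,$$
and integers $0\le h_1\le\dots\le h_c$ with $h_l\le\dim P_{j_l}$. Let $\mathcal D$ be the variety of chains $L=(L_1\subseteq\dots\subseteq L_c)$ with $L_l\subseteq P_{j_l}$ and $\dim L_l=h_l$. It is a tower of Grassmann bundles, hence irreducible.

For $L\in\mathcal D$, put $\Lambda_{j_l}=L_l$, and put $\Lambda_j=P_j$ for pivots $j$. View $H^n$ as a space of matrices with $n$ columns, with subspaces $\mathcal Q=\bigoplus_jQ_j$ and $\mathcal L=\bigoplus_j\Lambda_j$. For $g\in GL_n$ define
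$$\delta_{g,L}:\mathcal Q\oplus\mathcal L\to H^n,\qquad (X,Y)\mapsto Xg-Y.$$
Let $f$ be the minimum of $\dim\ker\delta_{g,L}$, which is its value at general $(g,L)$.

Any two chains have a common adapted basis. So a space of given dimension with two such chains has finitely many isomorphism types. We always take $P_j,Q_j$ to be coordinate subspaces, which gives $H$ a real structure.

The *system of $\Omega$* has $H=\mathbb C^m$. Here $P_j$ is spanned by the unit vectors of the rows with a missing entry in some column $\le j$, and $Q_j$ by those with a missing entry in some column $\ge j$. We set $h_l=\max(0,\dim P_{j_l}-\lambda_l)$. Assumption 1 says precisely that
$$\mathbb C^E=\bigoplus_j(P_j\cap Q_j).\tag{2}$$
Let $G_b$ be the upper unitriangular matrix with columns $b_l$ in positions $j_l$ and $e_j$ in pivot positions $j$.

**Lemma 2.** Suppose that Assumption 1 holds, and consider the system of $\Omega$.

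(a) A general $g$ factors as $CG_b\Gamma$, rationally over $\mathbb R$, where $C$ is lower triangular, $\Gamma$ is upper triangular, $\mathcal QC=\mathcal Q$, and $\mathcal L\Gamma=\mathcal L$ for every $L$. Hence $(X,Y)\mapsto(XC,Y\Gamma^{-1})$ identifies $\ker\delta_{g,L}$ with $\ker\delta_{G_b,L}$.

(b) For general $V$, the spaces $L_l=P_{j_l}\cap S_l$ form a point of $\mathcal D$. For every $b$, the map $(X,Y)\mapsto X$ then identifies $\ker\delta_{G_b,L}$ with (1).

(c) Put $R=V^{-1}|_{L_c}$. The map $V\mapsto(L,R)$ dominates the variety of pairs consisting of $L\in\mathcal D$ and a linear map $R:L_c\to T$ with $R(L_l)\subseteq T_l$ for all $l$. Its general fibers are open subsets of affine spaces, defined over $\mathbb R$ when $(L,R)$ is real.

In particular, $\Omega$ is finitely completable if and only if $f=0$.

*Proof.* (a) Write $g=CB$ by LU decomposition. Choose $b$ so that, for each $l$, columns $j_1,\dots,j_l$ of $B$ span the same space as $b_1,\dots,b_l$. Then column $j_l$ of $\Gamma=G_b^{-1}B$ is supported on $j_1,\dots,j_l$. The two invariances follow.

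(b) The dimensions are those of a general intersection. If $XG_b\in\mathcal L$, triangularity puts column $j$ of $X$ in $P_j$, and (2) applies. Conversely, $X\in\mathbb C^E$ implies $Xb_l\in P_{j_l}$.

(c) Consider the triples $(L,R,V)$ with $R$ injective and $VR$ the inclusion of $L_c$. They form a bundle of affine spaces over an open set of pairs, so they form an irreducible variety. The triples with $V$ general form a nonempty open subset, which is the graph of the map.

The last assertion now follows from Lemma 1. ∎

### Polynomials and Labelings

**Definition 3.** A *labeling* assigns a label in $\{1,\dots,c\}$ to each missing position. Its *count matrix* $N$ records the number $N_{lj}$ of labels $l$ in column $j$. The labeling is *admissible* if:

- **(L1)** labels strictly increase along consecutive missing positions of a row;
- **(L2)** $N_{lj}=0$ for $j>j_l$, and $\sum_jN_{lj}\le\lambda_l$;
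- **(L3)** for all $l<c$ and $j\le j_l$,
$$\sum_{i\le j}N_{l+1,i}\le\sum_{i<j}N_{li}.\tag{3}$$

One may think of label $l$ as charging an unknown entry to one of the $\lambda_l$ equations of column $j_l$. Definitions 1 and 3 make sense for any $\lambda_1\ge\dots\ge\lambda_c\ge0$, whether or not $\lambda_l=m-j_l+l$. We need the next lemma in this generality.

**Lemma 3.** Suppose that Assumption 1 holds. Then $J$ has independent columns for general $(Z,A)$ if and only if an admissible labeling exists. If $|E|=\sum_l\lambda_l$, the span of the polynomials $\det J(\cdot,A)$, as $A$ varies, has dimension equal to the number of count matrices of admissible labelings.

*Proof.* For now, let all entries of $Z$ be variables, and call $Z_{lj}$ *forbidden* if $j>j_l$. Write $\bar F$ for the polynomial $F$ with the forbidden variables set to zero. Order the variables so that the forbidden ones are smallest, and so that moving up or right in $Z$ gives a smaller variable. Use the graded reverse lexicographic order. The leading monomial of every minor is then its diagonal. For homogeneous $F$, we have $\bar F\ne0$ exactly when the leading monomial of $F$ has no forbidden variable, and then $F$ and $\bar F$ have the same leading monomial.

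Let $\mathcal W$ be spanned by the products that take, for each burst, one minor of $Z$ whose column set is that burst. This is a $GL_c$-module. Let $\mathcal N$ be the set of count matrices of labelings satisfying (L1). We use three known facts.

1. The space $\mathcal W$ has a basis of such products with distinct diagonal monomials (Taylor 2001, Theorem 4.6 and Section 5). Hence its leading monomials are exactly the $Z^N$ with $N\in\mathcal N$. This uses Assumption 1.

2. The polynomials in $u,v\in\mathbb C^q$ that are invariant under $v\mapsto v+tu$ have a basis of products of the $u_i$ and the $u_iv_{i'}-u_{i'}v_i$, with distinct diagonal monomials (standard monomial theory; see Miller and Sturmfels 2005, Chapter 14). So if a polynomial is invariant under adding multiples of row $l$ of $Z$ to row $l+1$ in columns $1,\dots,q$, its leading exponent satisfies (3) for $j\le q$.

3. The $GL_c$-highest weight vectors of weight $\lambda$ in $\bigwedge(\mathbb C^c\otimes\mathbb C^m)$ are spanned by the vectors $\bigwedge_l\bigwedge_{p\le\lambda_l}e_l\otimes A_p$ with $A_p\in\mathbb C^m$ (skew Howe duality; Howe 1995).

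We first count the highest weight vectors of $\mathcal W$. The count is a form of the rule of Reiner and Shimozono (1995); for the method, compare Price, Stelzer, and Yong (2024). Turn $N$ into a word by reading columns $n,\dots,1$, listing the labels of each in increasing order. Match letters $l+1$ with later letters $l$, as opening and closing brackets. The crystal operators change an unmatched $l$ to $l+1$, or the reverse. A set of words closed under these operators has character $\sum s_\mu$, summed over the contents $\mu$ of its words with no unmatched $l+1$ for any $l$ (Bump and Schilling 2017).

The set $\mathcal N$ is closed. Indeed, if column $j$ has an unmatched $l$, then $N_{lj}>N_{l+1,j+1}$. So some row has label $l$ in column $j$ that is not followed by $l+1$, and raising this label preserves (L1). Likewise, an unmatched $l+1$ gives $N_{l+1,j}>N_{l,j-1}$, and some such label can be lowered.

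By fact 1, the space $\mathcal W_\lambda$ of highest weight vectors of weight $\lambda$ therefore has dimension equal to the number of $N\in\mathcal N$ that have row sums $\lambda$ and satisfy (3) for *all* $j$. By facts 1 and 2, its leading exponents are among these $N$. Hence they are exactly these $N$.

Associate with $e_l\otimes e_a$ the row vector indexed by $E$ that has $Z_{lj}$ at each $(a,j)\in E$ and zeros elsewhere. Taking determinants gives a surjection of $GL_c$-modules $\bigwedge^{|E|}(\mathbb C^c\otimes\mathbb C^m)\to\mathcal W$. In particular, every $|E|\times|E|$ minor of $J(\cdot,A)$ lies in $\bar{\mathcal W}$.

Suppose that $|E|=\sum_l\lambda_l$. By complete reducibility and fact 3, the polynomials $\det J(\cdot,A)$ span $\bar{\mathcal W}_\lambda$. Its dimension is the number of leading exponents of $\mathcal W_\lambda$ that avoid the forbidden variables. These are exactly the admissible count matrices, since for $j>j_l$ the right side of (3) is $\lambda_l\ge\lambda_{l+1}$. This proves the second assertion.

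Now take an admissible labeling for any $E$. For each $l$, add $\lambda_l-\sum_jN_{lj}$ new rows, each missing only column $j_l$ and labeled $l$. The labeling remains admissible. The enlarged constraint matrix is square and, by the second assertion, generically nonsingular. It contains the columns of $J$, which are therefore independent.

Conversely, suppose that $J$ has independent columns at some $(Z,A)$, and fix this $A$. Adding a multiple of row $l$ of $Z$ to row $l+1$ performs row operations on $J$, because $\lambda_{l+1}\le\lambda_l$. So does scaling a row of $Z$. Thus the span of the maximal minors is stable under the triangular group. By the Lie–Kolchin theorem, it contains a nonzero polynomial that is invariant under these additions and homogeneous in each row of $Z$. Its degree in row $l$ is at most $\lambda_l$. Its leading exponent lies in $\mathcal N$ by fact 1, satisfies (L2), and satisfies (L3) by fact 2 with $q=j_l$. ∎

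### A Min–Max Formula

In this subsection the system is arbitrary. For a subspace $K\subseteq H$, define
$$\chi(K)=\chi_L(K)=\sum_{j=1}^n\big(\dim(K\cap Q_j)+\dim(K\cap\Lambda_j)-\dim K\big).$$
This is the number of unknowns minus the number of equations when $\delta$ is restricted to matrices with columns in $K$. Therefore
$$\dim\ker\delta_{g,L}\ge\chi_L(K).\tag{4}$$
The function $\chi$ is supermodular: $\chi(K+K')+\chi(K\cap K')\ge\chi(K)+\chi(K')$.

Taking images in $H/K$ gives a quotient system, with map $\tilde\delta$ and function $\tilde\chi$. Directly from the definitions, for $K'\supseteq K$,
$$\tilde\chi(K'/K)=\chi(K')-\chi(K),\qquad \operatorname{coker}\tilde\delta=H^n/(K^n+\operatorname{im}\delta).\tag{5}$$

The *type* $\tau$ of a pair $(K,L)$ consists of the isomorphism class of $K$ with the chains $K\cap P_j$ and $K\cap Q_j$, together with the numbers $h'_l=\dim(K\cap L_l)$. There are finitely many types, and the type determines $\chi_L(K)$. Fix a coordinate model $(K^\tau,P^\tau,Q^\tau)$. The pairs of type $\tau$ are parametrized by the following data, where $h_0=h'_0=0$:

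- a linear map $\phi:K^\tau\to H$ taking $P^\tau_j$ into $P_j$ and $Q^\tau_j$ into $Q_j$;
- a list $u$ of *inner vectors*, of which $h'_l-h'_{l-1}$ have *level* $l$ and lie in $P^\tau_{j_l}$;
- a list $w$ of *outer vectors*, of which $(h_l-h'_l)-(h_{l-1}-h'_{l-1})$ have level $l$ and lie in $P_{j_l}$.

We set $K=\operatorname{im}\phi$, and let $L_l$ be spanned by the vectors of $\phi u$ and $w$ of level at most $l$. The remaining requirements are open conditions: $\phi$ is injective and pulls the two chains back to $P^\tau,Q^\tau$; the list $u$ is independent; and $w$ is independent modulo $K$.

Let $\mathcal I_\tau$ be the set of $(g,L,X,Y)$ such that $0\ne(X,Y)\in\ker\delta_{g,L}$ and $(K,L)$ has type $\tau$, where $K$ is the column space of $X$. We call the nonempty sets $\mathcal I_\tau$ *strata*.

**Lemma 4.** Every stratum is irreducible and constructible, and its real points are dense in it.

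*Proof.* To $(\phi,u,w)$, add matrices $X_0,Y_0$ over $K^\tau$ of full row rank, with $\phi X_0\in\mathcal Q$ and $\phi Y_0\in\mathcal L$. Then add an invertible $g$ with $X_0g=Y_0$. Each choice ranges over an open subset of an affine space of constant dimension, and the construction is defined over $\mathbb R$. The resulting parameter space is irreducible and rational over $\mathbb R$, and it maps onto $\mathcal I_\tau$. ∎

An irreducible set mapping to a product of two irreducible varieties is *mixed* if it dominates each factor. For strata, the product is $GL_n\times\mathcal D$.

**Note 1:** Suppose that the kernel has generic dimension $e\ge1$ on an irreducible subvariety $\Sigma\subseteq GL_n\times\mathcal D$. The nonzero kernel vectors over a dense open part of $\Sigma$ form an irreducible variety of dimension $\dim\Sigma+e$. Some stratum contains a dense part of this variety. That stratum is mixed if $\Sigma$ is.

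**Lemma 5.** (a) At a general point of a mixed stratum, there is a subspace $K'\supseteq K$ with
$$\operatorname{codim}(K^n+\operatorname{im}\delta)=\chi(K')-\chi(H),\tag{6}$$
$$\dim\mathcal I_\tau\le n^2+\dim\mathcal D+\chi(K').\tag{7}$$

(b) For every $L$, some $K$ has $\chi_L(K)\ge f$. Consequently, $f=\max_K\chi_L(K)$ for general $L$.

*Proof.* We use induction on $\dim H$. The case $H=0$ is trivial.

(a) Use the parameter space of Lemma 4. For general $\phi$, the quotient system on $H/K$ has a fixed isomorphism type, because it involves only two chains. Let $\tilde f$ be its minimum kernel dimension.

Since the stratum dominates $GL_n$, there is a parameter point with general $\phi$ whose $g$ attains $\tilde f$ for some chain $\tilde L$ in $H/K$. We can make $\tilde L$ the image of $L$ by changing only the outer vectors. By semicontinuity, $\dim\ker\tilde\delta=\tilde f$ at a general parameter point.

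By the induction hypothesis and (4), at such a point some $K'\supseteq K$ has $\tilde\chi(K'/K)=\dim\ker\tilde\delta$. The cokernel of $\tilde\delta$ then has dimension $\tilde\chi(K'/K)-\tilde\chi(H/K)$, and (5) gives (6).

Now fix $L$. The differential of $(g,X,Y)\mapsto Xg-Y$ has image $K^n+\operatorname{im}\delta$, since $X\dot g$ ranges over $K^n$. By (6), its kernel has dimension $n^2+\chi(K')$. This bounds the local dimension of the fiber of $\mathcal I_\tau$ over $L$, and (7) follows.

(b) If $f=0$, take $K=0$. Otherwise apply Note 1 to $\Sigma=GL_n\times\mathcal D$. By (7), a dense set of chains $L$ admits a subspace with $\chi_L\ge f$. The set of all such $L$ is closed, because $\chi$ is upper semicontinuous and Grassmannians are complete. The last statement follows from (4). ∎

The *$d$-fold system* is obtained by tensoring $H$, $P_j$ and $Q_j$ with $\mathbb C^d$ and replacing $h_l$ by $dh_l$.

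**Lemma 6.** If $f>0$, then for every $d\ge1$ all maps $\delta_{g,L}$ of the $d$-fold system have nonzero kernel.

*Proof.* By Lemma 5(b), one type $\tau$ with $\chi>0$ occurs for a dense set of $L$. Let $\eta$ range over the square matrices that replace each vector of a list by a combination of vectors of the same or lower level. Then the polynomial map
$$(\phi,u,w,\eta)\longmapsto[\,\phi u\mid w\,]\,\eta\tag{8}$$
dominates the space of lists whose vectors of level $l$ lie in $P_{j_l}$. So its differential is surjective at some point.

The four arguments and the value of (8) range over spaces of matrices defined by zero patterns. Replace every free entry by a $d\times d$ block. At the corresponding point with scalar blocks, the new differential is a direct sum of $d^2$ copies of the old one. Hence the new map is also dominant.

A general chain $L$ of the $d$-fold system thus arises from a general quadruple. For it, $\operatorname{im}\phi$ has dimension $d\dim K^\tau$, and each intersection appearing in $\chi$ has at least $d$ times its former dimension. So $\chi_L(\operatorname{im}\phi)>0$. By (4) the kernel is nonzero for general $L$, and by semicontinuity it is nonzero for all $L$. ∎

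### The Linear Program

**Definition 4.** A *fractional labeling* consists of real numbers $x_{ajl}\ge0$, for $(a,j)\in E$ and $1\le l\le c$, such that $\sum_lx_{ajl}=1$, the matrix $N_{lj}=\sum_ax_{ajl}$ satisfies (L2) and (L3), and
$$\sum_{l'\le l}x_{a,j+1,l'}\le\sum_{l'<l}x_{ajl'}\quad\text{for all }l,\text{ whenever }(a,j),(a,j+1)\in E.\tag{9}$$

The next theorem solves Problem (i).

**Theorem 1.** Suppose that Assumption 1 holds. The following are equivalent.

(a) The pattern $\Omega$ is finitely completable.

(b) An admissible labeling exists.

(c) A fractional labeling exists.

In particular, finite completability of these patterns is decidable in deterministic polynomial time.

*Proof.* Lemmas 1 and 3 show that (a) and (b) are equivalent. Clearly (b) implies (c).

Assume (c), and take a rational solution with common denominator $d$. Replace every row by $d$ copies. For each $(a,j)\in E$, form the multiset containing $dx_{ajl}$ copies of $l$, and give its $q$-th smallest element to the $q$-th copy of that position. By (9), the labels strictly increase along each burst. We obtain an admissible labeling of the replicated pattern for the sequence $d\lambda$.

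By Lemma 3, the corresponding constraint matrix generically has independent columns. As in the proofs of Lemmas 1 and 2(b), its kernel is that of a map $\delta_{G_b,L}$ of the $d$-fold system. Lemma 6 now gives $f=0$, and (a) follows from Lemma 2.

Finally, (c) is a linear program of polynomial size. ∎

**Remark 1.** Let $E$ be a skew shape to the left of column $j_1$, with $|E|=\sum_l\lambda_l$. Then $\mathcal W$ is a skew Schur module, and the dimension in Lemma 3 is a Littlewood–Richardson coefficient. Every such coefficient occurs: add fully observed rows and set $j_l=m+l-\lambda_l$. Thus any exact answer to the finite completability question for nested subspaces must decide Littlewood–Richardson positivity.

**Remark 2.** Without Assumption 1, condition (b) is still necessary. Move each maximal burst to its own row. The original $J$ is a specialization of the new one, to which Lemma 3 applies. The condition is no longer sufficient. For a $4\times3$ matrix of rank two with $E=\{(1,1),(1,3)\}$, both positions may be labeled $1$, but the first row cannot be recovered.

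## Deterministic Conditions for Unique Completability

In this section, Assumption 1 holds and $\Omega$ is finitely completable. Hence $f=0$, and for general $L$ every subspace has $\chi_L\le0$.

Let $\Theta(Z,A)$ be the greatest common divisor of the maximal minors of $J$. We say that $\Theta$ *splits* if $\Theta=\Theta_1(Z)\Theta_2(A)$. Let $\Delta\subset GL_n\times\mathcal D$ be the proper closed set on which $\ker\delta\ne0$.

**Lemma 7.** Consider the three products $\{Z\}\times\{A\}$, $\{b\}\times\{V\}$ and $GL_n\times\mathcal D$, with kernels $\ker J$, (1) and $\ker\delta$, respectively. Suppose that one of them has a mixed subvariety of codimension $e$ on which the kernel has dimension at least $e'$. Then each has a mixed subvariety of codimension at most $e$ with that property. In particular, $\Theta$ splits if and only if $\Delta$ contains no mixed hypersurface.

*Proof.* By Lemma 2 and the proof of Lemma 1, each product maps dominantly, factor by factor, to $\{b\}\times\mathcal D$. The kernel dimension depends only on the image point. Shrink the factors to dense open sets on which these maps are smooth and surjective. A mixed subvariety meets the shrunken product. Taking its image does not increase its codimension, and taking a component of a smooth preimage preserves codimension. Both operations preserve mixedness.

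The irreducible factors of $\Theta$ define the hypersurfaces on which $J$ drops rank. Such a hypersurface is mixed exactly when its equation involves both $Z$ and $A$. Codimension zero is excluded by $f=0$, so the last statement follows. ∎

**Lemma 8.** If a dense set of $U\in\mathcal M$ has a second complex completion, then $\Delta$ contains a mixed hypersurface.

*Proof.* Let $\mathcal J$ be the variety of triples $(b',V,X)$ with $V$ injective, $0\ne X\in\mathbb C^E$, and $Xb'_l\in V(T_l)$ for all $l$. Define
$$\Psi(b',V,X)=U(V,b),\qquad b_l=b'_l+V^{-1}Xb'_l.$$
If $U'=U(V',b')$ is a second completion of $U=U(V,b)$, then $X=U'-U$ satisfies $Xb'_l=V(b_l-b'_l)$. Hence $U=\Psi(b',V,X)$.

By Lemma 1, for general $U$ every completion lies in $\mathcal M^\circ$, and its $b'$ avoids the projections of those components of $\mathcal J$ that do not dominate $\{b'\}$. So some component of $\mathcal J$ dominates $\{b'\}$ and is mapped dominantly by $\Psi$. This component also dominates $\{V\}$, and its dimension is at least $\dim\mathcal M=\dim\{(b',V)\}$.

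Let $e$ be the codimension of its projection to $\{(b',V)\}$. The kernel there has dimension at least $\max(e,1)$. Lemma 7 and Note 1 now give a mixed stratum of dimension at least $n^2+\dim\mathcal D$.

At a general point $(g,L,X,Y)$ of this stratum, (7) gives $K'\supseteq K$ with $\chi(K')\ge0$, hence $\chi(K')=0$. Fix $L$ and $K'$. The restriction of $\delta$ to matrices with columns in $K'$ is square. Its determinant is a nonzero polynomial on $GL_n$ that vanishes at $g$. Thus some component of $\Delta$ through $(g,L)$ has a fiber of dimension $n^2-1$ over $L$. Since $L$ is general, this component is a hypersurface. It is mixed, because $(g,L)$ can be chosen outside all components of $\Delta$ that are not mixed. ∎

For the converse we construct a second real completion. For a map $R$ as in Lemma 2(c) and $Y\in\mathcal L$, let $\hat R(Y)$ be the $n\times n$ matrix whose column $j_l$ is $RY_{j_l}$ and whose pivot columns vanish. Consider the equation
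$$XG_b-Y-X\hat R(Y)=0,\qquad (X,Y)\in\mathcal Q\oplus\mathcal L.\tag{10}$$

**Note 2:** Suppose that $(L,R,b)$ comes from $U=U(V,b)$, and that $(X,Y)\ne0$ solves (10). Put $b'_l=b_l-RY_{j_l}$. Then $XG_{b'}=Y$, so $0\ne X\in\mathbb C^E$. Also $Ub'_l=-Y_{j_l}$, so $(U+X)b'_l=0$. Hence $U+X$ is a second matrix of $\mathcal M$ with the same samples.

**Lemma 9.** If $\Delta$ contains a mixed hypersurface, then $U$ has a second real completion with positive probability.

*Proof.* *Step 1: a square subsystem.* Let $e$ be the generic kernel dimension on the hypersurface. Note 1 gives a mixed stratum $\mathcal I_\tau$ of dimension at least $n^2+\dim\mathcal D-1+e$. Since $\chi\le0$ for general $L$, (7) forces $e=1$ and $\dim\mathcal I_\tau=n^2+\dim\mathcal D$. Hence, at a general point of the stratum, the kernel is a line and $\chi(K')=0$. There $\operatorname{im}\delta$ has codimension $1-\chi(H)$, so (6) gives
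$$K^n\not\subseteq\operatorname{im}\delta.\tag{11}$$

By Lemma 4 we may take this general point $(g,L,X,Y)$ to be real, with $L$ in any prescribed dense open subset of $\mathcal D$. The transformation of Lemma 2(a), with $C$ and $\Gamma$ held fixed, induces an automorphism of the stratum. It preserves $L$, $K$, and the span of the first $j$ columns of $Y$ for every $j$. So we may assume that $g=G_{b_0}$.

Let $K^*$ be the sum of $K'$ and its complex conjugate. By supermodularity and $\chi\le0$, we have $\chi(K^*)=0$. The restriction $\delta^*$ of $\delta$ to matrices with columns in $K^*$ is therefore real and square, and its kernel is spanned by $(X,Y)$. Let $\omega$ be a real linear functional on $(K^*)^n$ whose kernel is $\operatorname{im}\delta^*$. By (11), $\omega$ does not vanish on $K^n$.

*Step 2: some $R$ has $\omega(X\hat R(Y))\ne0$.* The stratum is smooth at our point, and its projection to $GL_n$ is a submersion there. Hence it contains an analytic curve $(g(t),L(t),X(t),Y(t))$ through the point with $\omega(X\dot g)\ne0$. Dots denote derivatives at $t=0$.

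Let $F_j(t)$ be spanned by the first $j$ columns of $Y(t)$ together with the spaces $K(t)\cap L_l(t)$ for $j_l\le j$. At $t=0$ we have
$$F_j\subseteq K\cap P_j,\qquad F_{j_l}=X(T_l)+K\cap L_l.\tag{12}$$
Because the point is general, the two chains $F_j(t)$ and $K(t)\cap Q_j$ have constant relative position for small $t$. So there are isomorphisms $\psi_t:K(t)\to K$, analytic in $t$ and with $\psi_0$ the identity, that carry both chains to their values at $t=0$.

Replace $X(t),Y(t)$ by $\psi_tX(t),\psi_tY(t)$. We still have $Y(t)=X(t)g(t)$. Column $j$ of $\dot X$ now lies in $K\cap Q_j$, so $\omega(\dot Xg)=0$. Therefore
$$\omega(\dot Y)=\omega(X\dot g)\ne0.$$

Choose a moving basis $u_p(t)$ adapted to the chain $\psi_t(K(t)\cap L_l(t))$. If $u_p$ has level $l$, then $\dot u_p\in F_{j_l}$. By (12), we can choose $Ru_p\in T_l$ with $XRu_p\equiv\dot u_p$ modulo $K\cap L_l$. Extend $R$ by zero on a list of outer vectors, so that $R(L_l)\subseteq T_l$ for all $l$.

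Expanding $Y_{j_l}(t)$ in the moving basis gives $\dot Y_{j_l}\equiv XRY_{j_l}$ modulo $K\cap L_l$. For a pivot $j$, we have $\dot Y_j\in F_j\subseteq K\cap P_j$. Thus $\dot Y-X\hat R(Y)$ lies in $\mathcal L\cap K^n$, where $\omega$ vanishes. Hence $\omega(X\hat R(Y))\ne0$. This expression is linear in $R$, so it is nonzero for some real $R_0$.

*Step 3: bifurcation.* We use the reduction of Crandall and Rabinowitz (1971). Keep $L$ fixed, let $(b,R)$ be real and near $(b_0,R_0)$, and restrict (10) to real matrices with columns in $K^*$. Write the unknown as $s(X,Y)+\zeta$, with $\zeta$ in a fixed complement of $\ker\delta^*$.

Project the equation onto $\operatorname{im}\delta^*$. The implicit function theorem solves the projected equation by an analytic function $\zeta(s,b,R)$, with $\zeta(0,b,R)=0$ and $\zeta(s,b_0,R_0)=O(s^2)$. Applying $\omega$ leaves one equation $\varphi(s,b,R)=0$, where
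$$\varphi(0,b,R)=0,\qquad\varphi(s,b_0,R_0)=-\omega(X\hat R_0(Y))\,s^2+O(s^3).$$
By Step 2, $\varphi/s$ has a real zero $s(b,R)$ for all nearby $(b,R)$. If this zero is $s=0$, then $(X,Y)+\partial_s\zeta$ is a nonzero element of $\ker\delta_{G_b,L}$. That is impossible for general $b$, because $L$ is general.

So (10) has a nonzero real solution for a nonempty Euclidean open set of $(b,R)$, and this holds for a dense set of real $L$. By Lemma 2(c) and Note 2, a dense set of real $U$ shares its samples with a second real matrix of $\mathcal M$. The set of all such $U$ is semialgebraic, so it has positive measure. By Lemma 1, the second matrix almost always lies in $\mathcal M^\circ$, and so has the prescribed ranks. ∎

The next theorem solves Problem (ii).

**Theorem 2.** Suppose that Assumption 1 holds and that $\Omega$ satisfies the equivalent conditions of Theorem 1. The following are equivalent.

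(a) With probability one, $U$ has exactly one real completion.

(b) A general $U\in\mathcal M$ has exactly one complex completion.

(c) The polynomial $\Theta$ splits.

These conditions can be tested in randomized polynomial time. If the number of samples equals $\dim\mathcal M$, they are also equivalent to the following.

(d) All admissible labelings have the same count matrix.

*Proof.* Clearly (b) implies (a). Lemmas 7 and 9 show that (a) implies (c). Lemmas 7 and 8 show that (c) implies (b).

If the number of samples is $\dim\mathcal M$, then $|E|=\sum_l\lambda_l$ and $\Theta=\det J$. This polynomial splits exactly when the polynomials $\det J(\cdot,A)$ span a line. By Lemma 3, that is condition (d).

For the test, let $C_1,C_2$ be matrices of new variables with the shape of $J^\top$. By the Cauchy–Binet formula,
$$\Theta=\gcd\big(\det(C_1J),\det(C_2J)\big).$$
Both determinants have polynomial degree and straight-line programs of polynomial size. For such inputs, a straight-line program for the greatest common divisor can be constructed in randomized polynomial time (Kaltofen 1988). Condition (c) is the identity
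$$\Theta(Z,A)\,\Theta(Z',A')=\Theta(Z,A')\,\Theta(Z',A),$$
which is tested by random evaluation. ∎

**Remark 3.** Let $m=3$, $(n_1,n_2)=(2,4)$ and $(r_1,r_2)=(1,2)$, so that $(j_1,j_2)=(2,4)$ and $\lambda=(2,1)$. For $E=\{(1,1),(2,1),(3,2)\}$, the only admissible labeling is $1,1,2$, and the completion is unique. If instead the whole second column is missing, then (L3) excludes the label $2$ and (L2) allows only two labels $1$. There are then infinitely many completions, although the number of samples is the same.

For a $4\times4$ matrix of rank two with its diagonal missing, the admissible labelings are $1,1,2,2$ and $1,2,1,2$. We recover the known fact that this pattern is finitely but not uniquely completable.

## Conclusions

We have given necessary and sufficient conditions for finite and for unique completability of a generic nested low-rank matrix with at most one burst of missing entries per row. Finiteness is decided by a linear program, and uniqueness by whether one polynomial splits. Both results rest on the fact that such a pattern is described by two chains of subspaces, a description that survives passage to quotients. With several bursts in a row, the labeling condition is necessary but not sufficient. We have not derandomized the uniqueness test. We also leave open whether, for a minimal pattern, the number of complex completions always equals the number of admissible count matrices.
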